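# A Short Proof of Convergence to Extreme Nash Fairness solutions for Bi-Objective Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns *Bi-Objective Minimization* (BOM) with two positive objectives and a finite, nonempty feasible set. For each $\rho>0$, Nguyen, Baiou, Nguyen and Vo defined the $\rho$-Nash Fairness ($\rho$-*NF*) solutions of such a problem. They proved that two iterative algorithms, each solving a sequence of weighted sum problems exactly, find the $\rho$-*NF* solutions with the least first and the least second objective. We give a shorter proof of this theorem, under the same assumptions and with the same bound on the number of updates. It rests on two inequalities. The first is a standard descent estimate and gives termination. The second compares an iterate directly with a fair solution and shows that the algorithm cannot pass that solution. The same inequality gives their theorems on how the extreme solutions depend on $\rho$, for which they used a separate induction.

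**KEYWORDS** Bi-Objective Optimization, Pareto optimal, Weighted Sum Method, Proportional Fairness, Nash Fairness

## 1 | INTRODUCTION

We study *Bi-Objective Minimization* (BOM), in which two positive costs $P$ and $Q$ are minimized over a finite, nonempty set. Typical examples are the price and the duration of a path in a network. Such a problem may have many Pareto-optimal solutions, and proportional fairness [4] is one way of choosing among them. Its version for costs also arises in the fair division of bads [1], [3].

Nguyen, Baiou, Nguyen and Vo [10] call a solution $\rho$-*NF* if no change of solution makes $\rho$ times the relative change in $P$, plus the relative change in $Q$, negative. The case $\rho=1$ had been treated for the assignment problem [8] and the travelling salesman problem [9]. The main theorem of [10] concerns an algorithm that starts from a minimizer of $P$ and repeatedly minimizes a weighted sum, with weights read from the current solution. It states that the algorithm reaches the $\rho$-*NF* solution with the least $P$, after at most as many updates as there are Pareto-optimal solutions [10, Lemma 8 and Theorem 9].

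The proof in [10] works with the sequence of weights. It shows that weighted sum optima depend monotonically on the weights, then that the weights are strictly monotone along a run, and then that $Q$ strictly decreases. Finally, it locates the weight of a hypothetical better solution between two consecutive weights and derives a contradiction. Equality of weights needs its own argument, with two subcases. The dependence on $\rho$ is obtained by another induction, which couples two runs of possibly different lengths. This is the simplest earlier proof that we know of; we have not consulted the full texts of [8] and [9].

In this paper, we prove the theorem without studying the weights. We rescale a fair solution to $(1,1)$ and check that the condition $P\le1$ survives each update. This replaces both monotonicity lemmas, the location of the weight and the case analysis. The check also works when the solution is fair for a smaller parameter, so the coupling of two runs is no longer needed either.

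Several ingredients are borrowed. The product $P^\rho Q$ is used in [10, Theorem 1] to prove existence. Our use of it for termination is the usual argument for successive linearization of a concave function, as in Mangasarian [5] and, for the division of chores, Chaudhury et al. [2]. Rescaling a solution to $(1,1)$ goes back to Nash [7]. That an iteration started at the bottom stays below every fixed point is a classical principle for monotone maps, as is the comparison of extreme fixed points across parameters [6], [11], [12]. Combining two optimality inequalities is also standard, and is how [10, Lemma 6] is proved. Our contribution is the direct comparison in Lemma 2 and the shortening it allows. No result from these works is assumed in the proofs.

Section 2 gives the definitions. Section 3 states the algorithms and proves the main theorem, and Section 4 deduces the effect of $\rho$. The Appendix explains two indexing conventions.

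## 2 | GENERALIZED NASH FAIRNESS SOLUTIONS

Let $S\subset(0,\infty)^2$ be the finite, nonempty set of attainable pairs $(P,Q)$, and let $\rho>0$. As in [10], a solution means an element of $S$.

**Definition 1** [$\rho$-*NF* solution] A solution $(P^*,Q^*)$ is $\rho$-*NF* if

$$\rho\frac{P}{P^*}+\frac{Q}{Q^*}\ \ge\ \rho+1,\qquad\forall (P,Q)\in S. \tag{1}$$

It is *$P$-extreme* (resp. *$Q$-extreme*) if, in addition, no $\rho$-*NF* solution has a smaller $P$ (resp. $Q$).

**Definition 2** [Pareto-optimal solution] A solution is *Pareto-optimal* if no other solution is at least as small in both coordinates. We write $K$ for the number of Pareto-optimal solutions.

**Remark 1** A minimizer over $S$ of a linear function with two positive coefficients is Pareto-optimal, since a solution dominating it would have a smaller value. By (1), this applies to every $\rho$-*NF* solution. Hence two $\rho$-*NF* solutions sharing a coordinate are equal, and there is at most one extreme solution of each kind. A Pareto-optimal solution need not be $\rho$-*NF*: for the first point of $S=\{(4\rho,2),(4\rho+1,1)\}$, the left side of (1) takes the value $\rho+3/4$.

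## 3 | CONVERGENCE TO EXTREME $\rho$-NF SOLUTIONS

We first restate the algorithm of [10]. Every minimization is exact, and ties are broken arbitrarily. In particular, the initial solution need not be Pareto-optimal.

---

**Algorithm 1**

**Input:** An instance of BOM, $\rho>0$, and a minimizer $(P_0,Q_0)$ of $P$ over $S$.

For $i=0,1,2,\dots$:

1. Set $\alpha_{i+1}=\dfrac{Q_i}{P_i+Q_i}$ and $\beta_{i+1}=\dfrac{P_i}{P_i+Q_i}$.
2. Let $(P_{i+1},Q_{i+1})$ minimize $\rho\alpha_{i+1}P+\beta_{i+1}Q$ over $S$.
3. Set $T_i=\rho\alpha_{i+1}(P_{i+1}-P_i)+\beta_{i+1}(Q_{i+1}-Q_i)$.
4. If $T_i=0$, stop and return $(P_i,Q_i)$.

---

An *update* is a pass with $T_i\neq0$. The objective in step 2 is a positive multiple of $\rho P/P_i+Q/Q_i$, so that step says precisely that

$$\rho\frac{P_{i+1}}{P_i}+\frac{Q_{i+1}}{Q_i}\ \le\ \rho\frac{P}{P_i}+\frac{Q}{Q_i},\qquad\forall (P,Q)\in S. \tag{2}$$

Taking $(P,Q)=(P_i,Q_i)$ shows that the left side is at most $\rho+1$, with equality exactly when $T_i=0$. As the left side is the minimum of the right side over $S$, *the algorithm stops at index $i$ if and only if $(P_i,Q_i)$ is $\rho$-NF.*

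The proof uses two lemmas.

**Lemma 1** *Algorithm 1 stops after $n\le K$ updates, and its output $(P_n,Q_n)$ is a $\rho$-NF solution.*

**Proof** If $T_i\ne0$, the left side of (2) is less than $\rho+1$. Since $\log t\le t-1$, we get

$$\log\frac{P_{i+1}^{\rho}Q_{i+1}}{P_i^{\rho}Q_i}\ \le\ \rho\left(\frac{P_{i+1}}{P_i}-1\right)+\left(\frac{Q_{i+1}}{Q_i}-1\right)\ <\ 0 .$$

Thus each update strictly decreases $P^\rho Q$, so the updates produce distinct solutions. These are Pareto-optimal by Remark 1. Hence there are at most $K$ updates, and the algorithm stops, necessarily at a $\rho$-*NF* solution. $\square$

The main theorem needs the next lemma only for $\sigma=\rho$. The case $\sigma<\rho$ is used in Section 4.

**Lemma 2** *Let $0<\sigma\le\rho$ and let $(P^*,Q^*)$ be a $\sigma$-NF solution. Then the iterates of Algorithm 1, run with parameter $\rho$, satisfy $P_i\le P^*$ for all $0\le i\le n$.*

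**Proof** Conditions (1) and (2) and the minimality of $P_0$ are unchanged when each objective is divided by a positive constant. We may therefore assume $(P^*,Q^*)=(1,1)$. The fairness of this solution then reads

$$Q-1\ \ge\ \sigma(1-P),\qquad\forall (P,Q)\in S. \tag{3}$$

We have $P_0\le1$ by the choice of $P_0$. Suppose that $i<n$ and $P_i\le1$. Then $Q_i\ge1$ by (3), so

$$\frac{\rho}{P_i}\ \ge\ \rho\ \ge\ \sigma\ \ge\ \frac{\sigma}{Q_i}.$$

Equality throughout would give $\sigma=\rho$ and $(P_i,Q_i)=(1,1)$, and the algorithm would have stopped at $i$. Hence $\rho/P_i>\sigma/Q_i$. Applying (2) to $(1,1)$ and then (3) to $(P_{i+1},Q_{i+1})$, we obtain

$$0\ \ge\ \rho\,\frac{P_{i+1}-1}{P_i}+\frac{Q_{i+1}-1}{Q_i}\ \ge\ \left(\frac{\rho}{P_i}-\frac{\sigma}{Q_i}\right)(P_{i+1}-1).$$

Thus $P_{i+1}\le1$, which completes the induction. $\square$

We now obtain the main theorem, which combines Theorem 1, Lemma 8 and Theorem 9 of [10].

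**Theorem 3** *For every finite, nonempty $S\subset(0,\infty)^2$ and every $\rho>0$, there is a unique $P$-extreme $\rho$-NF solution. Algorithm 1 returns it after at most $K$ updates, for any initial minimizer of $P$ and any breaking of ties.*

**Proof** By Lemma 1, the algorithm returns a $\rho$-*NF* solution after at most $K$ updates. By Lemma 2 with $\sigma=\rho$, no $\rho$-*NF* solution has a smaller $P$. Uniqueness was noted in Remark 1. $\square$

**Algorithm 2** is the same procedure started from a minimizer of $Q$. The corresponding result [10, Lemma 11 and Theorem 12] follows by symmetry.

**Theorem 4** *Under the assumptions of Theorem 3, there is a unique $Q$-extreme $\rho$-NF solution, and Algorithm 2 returns it after at most $K$ updates.*

**Proof** Let $\bar S=\{(Q,P):(P,Q)\in S\}$, which also has $K$ Pareto-optimal solutions. Dividing (1) by $\rho$ shows that $(P^*,Q^*)$ is $\rho$-*NF* in $S$ if and only if $(Q^*,P^*)$ is $(1/\rho)$-*NF* in $\bar S$. Dividing (2) by $\rho$ then shows that the iterates of Algorithm 2, with coordinates exchanged, form a run of Algorithm 1 on $\bar S$ with parameter $1/\rho$. Theorem 3 applies to this run. $\square$

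## 4 | EFFECT OF $\rho$ ON THE EXTREME SOLUTIONS

Theorems 14 and 15 of [10] now need no further induction.

**Theorem 5** *Let $S\subset(0,\infty)^2$ be finite and nonempty, and let $\rho'>\rho''>0$.*

*(a) If $(P',Q')$ and $(P'',Q'')$ are the $P$-extreme $\rho'$-NF and $\rho''$-NF solutions, then $P'\le P''$.*

*(b) If they are instead the $Q$-extreme $\rho'$-NF and $\rho''$-NF solutions, then $Q''\le Q'$.*

**Proof** (a) By Theorem 3, Algorithm 1 with parameter $\rho'$ returns $(P',Q')$. Lemma 2 with $\sigma=\rho''$ and $(P^*,Q^*)=(P'',Q'')$ gives $P'\le P''$.

(b) Apply (a) to $\bar S$ with the parameters $1/\rho''>1/\rho'$. $\square$

## 5 | CONCLUSION

For BOM with positive objectives and a finite, nonempty feasible set, we have reproved the existence of the extreme $\rho$-*NF* solutions, the finite convergence of the algorithms of [10] to them, and their monotonicity in $\rho$. Everything follows from two properties of an update in Algorithm 1: it decreases $P^\rho Q$, and it never takes $P$ beyond its value at a fair solution. The bound $K$ is that of [10]. The question raised there of a more effective bound is not addressed here.

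## APPENDIX

### Appendix 1: Indexing conventions

The following two points show that Theorem 3 has the strength of the result proved in [10]. Neither is used in the proofs.

*The returned solution.* The pseudocode in [10] increments $i$ before testing $T_i$, and so refers to a quantity not yet computed. We follow the proof of [10, Theorem 9], where the output is $(P_n,Q_n)$ for the first $n$ with $T_n=0$. Returning $(P_{n+1},Q_{n+1})$ would be wrong when there are ties. For $\rho=1$ and $S=\{(2,2),(3,1)\}$, the initial solution $(2,2)$ is $P$-extreme and $T_0=0$, but step 2 may select $(3,1)$.

*The number of iterations.* The bound of $K$ iterations in [10, Lemma 8] is proved by counting the passes with $T_i<0$, which are our updates. One more pass verifies the stopping test, so at most $K+1$ weighted sum problems are solved after initialization. This total can be attained: for $S=\{(1,2),(1,1)\}$ and initial solution $(1,2)$, we have $K=1$ and two passes. If the initial solution is Pareto-optimal, the proof of Lemma 1 gives $n+1$ distinct Pareto-optimal solutions, so there are at most $K$ passes in all.
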